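# The breakdown point of scale-equivariant recursive regression with tame updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recursive estimator keeps a few real numbers, its registers, and updates them with each observation. We ask how many registers are needed to estimate a positive regression function at a point when some responses are outliers. We consider deterministic, scale-equivariant estimators whose updates are tame, that is, definable in an o-minimal structure. This covers every formula built from arithmetic operations, exponentials, logarithms and comparisons. For $1\le b\le(1/2-\delta)n$, the least number of registers needed to resist $b$ arbitrarily placed outliers among $n$ responses is, up to constants depending on $\delta$,
$$\frac{\log n}{\log\big((n/b)\log n\big)}.$$
With a fixed number of registers, the breakdown point therefore tends to zero polynomially. Every breakdown point in $(0,1/2)$ costs order $\log n/\log\log n$ registers, asymptotically fewer than the order $\log n$ required by deterministic comparison-based approximate medians.

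**Keywords:** relative regression, recursive estimation, breakdown point, data streams, o-minimality

**MSC:** 62G35, 62G08, 62L20, 68W27, 03C64

## 1 Introduction

For a positive response $Y$ and a covariate $X$, the predictor minimizing the mean squared relative error is
$$r(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]},$$
see [14]. Kernel estimators of $r$ were studied in [10]. Slaoui and Khardani [17] introduced a recursive version with two aims: to process a stream without storing it, and to withstand outliers. Their estimator keeps only two numbers, but one response close to zero drives it to zero. Other relative losses have been proposed for robustness [9]. The question here is whether any loss, or any recursion, can meet both aims.

We measure robustness by the finite-sample breakdown point [6], so the outliers may have any values and any positions in the stream. Rousseeuw and Bassett [16] proposed the remedian as a robust estimator with small storage. Its breakdown point tends to zero as its depth grows, because the breakdown points of composed estimators multiply [18]. The quantile summary of Greenwald and Khanna [7] attains the breakdown point $1/2-\delta$ with $O_\delta(\log n)$ registers. Cormode and Veselý [4] proved that order $\log n$ is necessary for an accurate approximate median, among deterministic algorithms that only compare and store observations. Their bound does not cover recursions that do arithmetic, and a robust estimator need not approximate the median.

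Other settings behave differently. Memory independent of $n$ suffices for quantiles if the input does not depend on the algorithm's random choices [11], or if it consists of integers and memory is counted in machine words [8]. Streaming estimation under independent contamination is treated in [5], and [1] surveys inference with finitely many states.

In this paper, we determine the order of the number of registers needed by deterministic, scale-equivariant recursions with tame updates, for every number of outliers up to $(1/2-\delta)n$. To our knowledge, no lower bound was known for this class, and $O(\log n)$ was the best upper bound for a positive breakdown point.

Several ingredients are classical. The lower bound feeds the recursion with numbers of very different magnitudes, as Ramsey-type reductions to comparison algorithms do [13]. The facts about magnitudes in Lemma 1 belong to the theory of $T$-convexity [20], and nested adversaries appear in [4]. The upper bound uses the counters of [3, 12], a selection rule of Birgé [2], and a covering argument of rising-sun type.

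Section 2 presents the estimators and Section 3 the results. Section 4 concludes. All proofs are in Section 5.

## 2 Presentation of estimates

Fix the design and a point $x\in\mathbb R^d$. For a kernel $K\ge0$, bandwidths $h_i$ and stepsizes $\gamma_i\in(0,1)$, the estimator of [17] is
$$r_n(x)=\frac{\sum_i w_iY_i^{-1}}{\sum_i w_iY_i^{-2}},\qquad w_i=\frac{\gamma_i h_i^{-d}}{\prod_{l\le i}(1-\gamma_l)}\,K\Big(\frac{x-X_i}{h_i}\Big).\tag{1}$$
We discard the observations with zero weight. Let $Y_1,\dots,Y_n$ be the remaining responses, and put $z_t=\log Y_t$.

A *recursion with $m\ge1$ registers* is an estimator $T_n>0$ of the form
$$S_t=U_t(S_{t-1},z_t)\in\mathbb R^m,\qquad \log T_n=g(S_n),\tag{2}$$
where $S_0$ is fixed. The maps $U_t$ and $g$ may depend arbitrarily on $n$ and on the design. Estimator (1) has $m=2$.

We now construct a resistant recursion. Candidate values travel up a tree of time periods with a slowly growing branching factor. A period normally compresses what it receives into one interval. When it cannot, it stores everything, but it also obtains a *witness*: a point close to the bulk of the data, unless outliers are frequent nearby. Many simultaneous witnesses make the lower periods unnecessary.

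Fix $\delta\in(0,1/2)$, and suppose first that $n\in[n_0,4n_0]$ for a known $n_0\ge1$. Put
$$L=\lceil14/\delta\rceil,\qquad Q=\max\{L+1,\lceil(\log n_0)^{1/3}\rceil\},\qquad P=8L(L+4)Q+1.$$
Let $J$ be the largest integer such that $M:=(L+4)Q^J\le n_0/L$. If $J<1$, then $n_0$ is bounded in terms of $\delta$, and we store all the data and return a median. Otherwise we proceed as follows, breaking ties by order of storage.

**Step 1: probes.** A *probe with anchor $c$* stores at most $10L$ values $y$, each with a counter. It treats an observation $z$ by the first applicable rule:

- If $|z-y|\le|y-c|/200$ for a stored $y$, increase one such counter by one.
- If a slot is free, store $z$ with counter one.
- Decrease all counters by one and delete the values whose counter reaches zero.

After $N$ observations, the *score* of $v\in\mathbb R$ is the sum of the counters of the stored $y$ with $|y-v|\le|v-c|/50$. The probe *endorses* $v$ if this score exceeds $N/2$. The endorsed points form a compact set.

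**Step 2: reports.** To test a finite set on a stretch of observations, run a probe at each of its points. If some probe endorses nothing, the *report* is its anchor. Otherwise, each probe proposes the interval with centre $v$ and radius $0.03|v-c|$, where $v$ is its least endorsed point, and the report is the shortest of these intervals. Point reports and interval reports are distinguished even when the radius is zero. The centre of a point report is the point itself.

**Step 3: periods.** For $0\le j\le J$, the *periods of height $j$* are the sets of times $((a-1)Q^j,aQ^j]$, $a\ge1$. Each period produces a set of *candidates* at its end. The period $\{t\}$ produces $\{z_t\}$.

For $j<J$, the candidates are tested on the next $LQ^j$ observations, called the *test stretch*. The report is delivered to the period of height $j+1$ that contains the last time of this stretch. Each period of positive height receives between $1$ and $Q$ reports.

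**Step 4: merging.** A period of positive height holds the first report it receives, if that report is an interval. Suppose it holds an interval with centre $v$ and radius $s$, and receives one with centre $v'$ and radius $s'$.

- If $|v-v'|>2(s+s')$, it raises an *alarm*, with *witness* $v$.
- Otherwise, it replaces the held interval by the new one if $s'<s/2$, and ignores the new one if not.

A point report also raises an alarm, and is itself the witness.

After its first alarm, the period stops applying these rules. Its candidates are the centre of the held interval, if any, and the centres of all reports from the alarm onward, including the report that caused it. Without an alarm, its only candidate is the centre of the interval held at its end.

**Step 5: idle periods.** Height $i$ is *on alert* at time $t$ if it had an alarm in $(t-(L+1)Q^i,t]$. A period $(t,t+Q^j]$ with $j\ge1$ is *idle* if at least $P$ heights above $j$ are on alert at time $t$. An idle period skips Step 4. Its only candidate is the median of the latest witnesses of the $P$ highest such heights.

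**Step 6: output.** Candidates of height $J$ are appended to a final list. Each is the anchor of a probe run on all subsequent observations. If $c'$ precedes $c$ in the list, then $c$ *beats* $c'$ when the probe of $c'$ endorses $c$; otherwise $c'$ beats $c$. We take for $\log T_n$ a listed point that minimizes the largest distance to a point beating it. This distance is zero for an unbeaten point.

**Step 7: unknown sample size.** For $i\ge1$, run a copy with $n_0=2^{i-1}$ that skips the first $\lfloor\delta n_0\rfloor$ observations. Use it for $2^i\le n<2^{i+1}$, and then discard it.

## 3 Assumptions and main results

**Definition 1.** An estimator $T_n$ *resists $b$ outliers*, $1\le b\le n$, if for every fixed sample it stays in a compact subset of $(0,\infty)$ when at most $b$ responses are replaced by arbitrary positive numbers.

We refer to the following assumptions.

**(A1)** $T_n$ is a recursion (2), and $U_1,\dots,U_n,g$ are definable, with real parameters, in one o-minimal expansion of $(\mathbb R,+,\cdot,<,\exp)$.

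**(A2)** $T_n(aY_1,\dots,aY_n)=a\,T_n(Y_1,\dots,Y_n)$ for all $a>0$.

### Discussion of the assumptions

A structure is o-minimal when its definable subsets of $\mathbb R$ are finite unions of points and intervals. By Wilkie's theorem [21], (A1) allows every finite formula involving real constants, arithmetic operations, powers, $\exp$, $\log$, comparisons, case distinctions, and finite-dimensional minimization of such formulas. Its length and its dependence on $t$ are unrestricted. This covers (1), Robbins–Monro updates with sign or Huber scores, the remedian, and the summary of [7].

Some condition like (A1) is necessary. With the floor function, one register could hold $z_1$ and another could encode the integer parts of all the differences $z_t-z_1$. These two registers would determine the median of the $z_t$ to within one.

Assumption (A2) says that the unit of measurement is irrelevant, which is the principle behind relative error. It excludes constant estimators, and is imposed only on the output.

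### 3.1 Results on arbitrary recursive estimators

**Theorem 1** (Breakdown of recursions)**.** *Let (A1) and (A2) hold. If $T_n$ has $m$ registers and resists $b$ outliers, then*
$$\frac bn<(6m+14)\,n^{-1/(2m+5)}.\tag{3}$$
*The same bound holds if $T_n$ also uses any finite number of additional registers with finite ranges.*

Thus, under (A1) and (A2), no choice of loss, kernel, bandwidth or stepsize gives a fixed number of registers a breakdown point bounded away from zero. On the logarithmic scale, the theorem applies to all translation-equivariant location estimators with tame updates.

### 3.2 Results on the resistant recursive estimators

**Theorem 2** (A breakdown point close to one half)**.** *Let $\delta\in(0,1/2)$ and $n\ge3$. The estimator of Steps 1–7 satisfies (A1) and (A2), and uses at most $C_\delta\log n/\log\log n$ registers up to time $n$. If an interval $B$ of length $\rho$ contains at least $(1/2+\delta)n$ of the values $z_1,\dots,z_n$, then*
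$$\sup_{z\in B}|\log T_n-z|\le10100\,\rho.\tag{4}$$
*In particular, it resists every $b\le(1/2-\delta)n$ outliers.*

For few outliers, a simpler recursion needs less memory.

**Proposition 1.** *Let $Q\ge3$ and $J\ge1$ be integers with $Q^J\le n$. There is a recursion with $4J+1$ registers that satisfies (A1) and (A2) and resists every $b<(Q-1)^{J-1}/2$ outliers.*

Let $m^*(n,b)$ be the least number of registers of an estimator that satisfies (A1) and (A2) and resists $b$ outliers.

**Corollary 1** (Optimal number of registers)**.** *There are constants $c>0$ and $C_\delta$ such that, for $n\ge3$ and $1\le b\le(1/2-\delta)n$,*
$$c\,\frac{\log n}{\log((n/b)\log n)}\le m^*(n,b)\le C_\delta\,\frac{\log n}{\log((n/b)\log n)}.$$

The estimator of Theorem 2 can also serve as a safeguard for (1).

**Corollary 2.** *Let $T_n$ be as in Theorem 2, and let $\lambda_n>0$ be deterministic. The projection of $r_n(x)$ onto $[T_ne^{-\lambda_n},T_ne^{\lambda_n}]$ satisfies (A1) and (A2), uses two more registers, and resists every $b\le(1/2-\delta)n$ outliers. It equals $r_n(x)$ whenever $\log(\max_tY_t/\min_tY_t)\le\lambda_n/10100$.*

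If this last event has probability tending to one, the safeguarded estimator has the same limit distributions as $r_n(x)$.

## 4 Conclusion

For deterministic, scale-equivariant estimators with tame updates, fixed memory is incompatible with a positive limiting breakdown point. The memory needed for any breakdown point in $(0,1/2)$ has order $\log n/\log\log n$.

The constants in Theorem 2 are large, so its advantage over quantile summaries is purely asymptotic. We have not determined the best exponent in (3) for a given $m$, or the optimal dependence on $\delta$. The lower bound covers randomized recursions only when the outliers may depend on the random seed.

## 5 Proofs

### 5.1 Proof of Theorem 1

Add a constant for each real number to the structure in (A1). Let $\mathfrak C$ be an elementary extension that is saturated and strongly homogeneous in a cardinality larger than that of the language. Definable maps extend to $\mathfrak C$ and keep their first-order properties. For a finite tuple $u$, let $\langle u\rangle$ be the set of values at $u$ of all definable functions. In particular, $\langle\emptyset\rangle=\mathbb R$.

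We use three standard facts [15, 19].

- A definable function is continuous on each cell of a finite cell decomposition. In one variable it is eventually monotone.
- If $a_1,\dots,a_j\in\langle u\rangle$ and $a_i\notin\langle a_1,\dots,a_{i-1}\rangle$ for every $i$, then $j$ is at most the length of $u$.
- The type of an element over $u$ is determined by its order relations with the elements of $\langle u\rangle$. By homogeneity, tuples with the same type over $u$ are conjugate under an automorphism fixing $u$.

For $a,a'>\mathbb R$, write $a\ll a'$ if $\langle a\rangle<a'$. By eventual monotonicity, "neither $a\ll a'$ nor $a'\ll a$" is an equivalence relation with convex classes, which we call *levels*. By saturation, the levels are densely ordered, without endpoints. A signed sum of elements of distinct levels has its absolute value in the highest of these levels.

A *band* is a nonempty convex union of levels with no least or greatest level. The words "above" and "below" refer to $\ll$.

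**Lemma 1.**

1. *If $\langle u\rangle<a_1\ll\dots\ll a_j\ll R$, then $\langle u,a_1,\dots,a_j\rangle<R$.*
2. *If $u$ has length $p$, then $\langle u\rangle$ meets at most $p$ levels.*
3. *Let $\Omega$ be a band disjoint from $\langle u\rangle$. If $R\ll D$ and $R'\ll D'$ all lie in $\Omega$, an automorphism fixing $u$ sends $(R,D)$ to $(R',D')$.*

*Proof.* 1. By induction, it suffices to bound $F(u,a)$ by an element of $\langle a\rangle$ when $F$ is definable and $a>\langle u\rangle$. By cell decomposition, $(u,a)$ lies in a set $\{(v,y):v\in C,\ y>\phi(v)\}$ on which $F$ is continuous, where $C$ is a cell and $\phi$ is definable and continuous. Let $\iota$ be a definable homeomorphism from $C$ onto a Euclidean space. For real $y$, put
$$h(y)=\max\{F(v,y):v\in C,\ \|\iota(v)\|\le y,\ \phi(v)+1\le y\},$$
with $h(y)=0$ if the set is empty. The maximum is finite by compactness, $h$ is definable, and $F(u,a)\le h(a)$.

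2. If $a_1\ll\dots\ll a_j$, Part 1 gives $a_i\notin\langle a_1,\dots,a_{i-1}\rangle$. Apply the second standard fact.

3. Let $\Gamma\supset\Omega$ be the set of elements with the type of $R$ over $u$. Let $f$ be definable over $u$, and suppose $f(R)\ge D$.

If $f(R)\in\Gamma$, then the properties $f(y)\in\Gamma$ and $y\ll f(y)$ hold for every $y\in\Gamma$, since they belong to the type of $R$. Hence $R\ll f(R)\ll f(f(R))\ll\cdots$ in $\langle u,R\rangle$, which contradicts Part 2.

Therefore $f(R)\ge a$ for some $a\in\langle u\rangle$ greater than every element of $\Gamma$. It follows that $f(R)>D$ and $f(R')\ge a>D'$. The same argument applies with the two pairs exchanged, so they have the same type over $u$. ∎

We construct a stream in $\mathfrak C$ by $z_0=0$ and $z_t=z_{t-1}\pm D_t$, where the *increments* $D_t>\mathbb R$ have distinct levels. Put $F_t=\langle S_t,z_t\rangle$.

By Lemma 1(2), $F_t$ meets at most $m+1$ levels. Registers with finite ranges take real values and do not affect this count. Moreover, $F_t\subset\langle D_1,\dots,D_t\rangle$, so every level met by $F_t$ is the level of an increment. A band is *fresh* if it contains no increment chosen so far.

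Call $(c,R)$ a *$k$-scenario at time $t$* if some stream $z'\in\mathfrak C^t$ leads to the state $S_t$ and has the following property: after deleting at most $k$ entries, the tuple $u$ of the remaining differences $z'_i-c$ satisfies $\langle u\rangle<R$. Informally, the state is compatible with a cluster at $c$ and $k$ outliers.

Automorphisms fixing $S_t$ preserve $k$-scenarios. Appending the actual observations to $z'$ shows that a $k$-scenario at time $t$ is a $(k+s)$-scenario at time $t+s$.

A band $\Omega$ is *$k$-open at time $t$* if there is a sign $\sigma$ such that $(z_t+\sigma D,R)$ is a $k$-scenario for all $R\ll D$ in $\Omega$.

**Lemma 2.**

1. *If $\Omega$ is $k$-open and $s$ further increments are chosen in $\Omega$, then the part of $\Omega$ above them is $(k+s)$-open.*
2. *If $\Omega$ is $k$-open at time $t$ with sign $\sigma$, and $z_{t+1}=z_t+\sigma D$ with $D\in\Omega$, then the part of $\Omega$ below $D$ is $(k+1)$-open at time $t+1$.*
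3. *If $\Omega\cap F_t=\emptyset$ and $(z_t+\sigma D,R)$ is a $k$-scenario at time $t$ for one pair $R\ll D$ in $\Omega$, then $\Omega$ is $k$-open.*

*Proof.* In Part 1, $z_{t+s}+\sigma D=z_t+\sigma D'$ with $D'$ in the level of $D$. In Part 2, $z_{t+1}+\sigma D'=z_t+\sigma(D+D')$, and $D+D'$ is in the level of $D$. Part 3 follows from Lemma 1(3) with $u=(S_t,z_t)$. ∎

**Lemma 3.** *Let $q\ge2$ and $j\ge0$ be integers, and let $\Omega$ be fresh and $k$-open at time $t$. One can choose at most $q^{2j}$ further increments in $\Omega$, of distinct levels, so that at the resulting time $t'$ one of the following holds:*

*(a) $F_{t'}$ meets at least $j$ levels of $\Omega$;*

*(b) $t'=t+q^{2j}$, and some fresh band contained in $\Omega$ is $(k+3jq^{2j-1})$-open.*

If the stream reaches time $n$ during this construction, we simply stop there.

*Proof.* For $j=0$, alternative (a) holds at once. Let $j\ge1$ and $N=q^{2j-2}$. We choose increments in *epochs*, and stop as soon as (a) holds or $q^2N$ increments have been chosen. Let $\Omega_\tau$ be the part of $\Omega$ above $D_{t+1},\dots,D_\tau$, with $\Omega_t=\Omega$.

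*One epoch.* Suppose an epoch starts at time $\tau$ and that $\Omega_\tau$ is $k'$-open. Choose one increment $D\in\Omega_\tau$, with the sign of Lemma 2(2). Apply the induction hypothesis to the part of $\Omega_\tau$ below $D$, then to the band that it returns, and so on. The epoch is complete when one application ends with its alternative (a).

Let $\Delta$ be the length of the epoch. Let $\Omega'$ be the band of the last application, and $\Omega''$ the part of $\Omega'$ above the increments of that application. Each earlier application has length $N$ and costs $3(j-1)N/q$. By Lemma 2(1), the fresh band $\Omega''$ is $k''$-open, where
$$k''=k'+1+N+3(j-1)\Delta/q.\tag{5}$$
This also holds if the epoch is interrupted.

Suppose the epoch is complete and (a) fails for $j$. Then $F_{\tau+\Delta}$ meets exactly $j-1$ levels of $\Omega$, all of them in $\Omega'$. Since $\Omega'$ was fresh, they are levels of increments of the last application. Consequently the band
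$$\Omega^+=\{a\in\Omega:\ a\ge a'\text{ for some }a'\in\Omega''\}$$
is disjoint from $F_{\tau+\Delta}$. It contains $\Omega''$, $D$ and $\Omega_{\tau+\Delta}$. By Lemma 2(3), it is $k''$-open.

*A second scenario.* We claim that $\Omega^+$ is also $(k+\Delta)$-open. Choose $R\in\Omega''$. Choose $R_*\ll D_*$ in $\Omega$, below $R$ and below all increments chosen since time $t$. For a suitable sign, $c=z_t\pm D_*$ makes $(c,R_*)$ a $k$-scenario at time $t$.

Append the actual observations to a stream that realizes this scenario. The differences $z_i-c$, $t<i\le\tau$, belong to $\langle D_*,D_{t+1},\dots,D_\tau\rangle$. These generators have distinct levels, above $R_*$ and below $R$. By Lemma 1(1), $(c,R)$ is a $k$-scenario at time $\tau$, and hence a $(k+\Delta)$-scenario at time $\tau+\Delta$.

Now $|z_{\tau+\Delta}-c|$ has the level of $D$, and $R\ll D$. Lemma 2(3) proves the claim. The next epoch therefore starts with a band that is $\min(k'',k+\Delta)$-open.

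*Total cost.* Suppose that all $q^2N$ increments are chosen and that (a) never holds. After the last complete epoch of length at most $qN$, the cost is at most $k+qN$. If there is no such epoch, start from time $t$ instead. At most $q$ further epochs follow, including a possibly interrupted one. By (5), the final cost is at most
$$k+qN+q(1+N)+3(j-1)qN\le k+3jqN.$$
This is (b). ∎

*End of the proof.* Put $j=m+2$ and $q=\lfloor n^{1/(2j+1)}\rfloor$. If $q<2$, then (3) is trivial, so assume $q\ge2$.

At time zero, the band of all elements greater than $\mathbb R$ is fresh and $0$-open. Apply Lemma 3 repeatedly up to time $n$. Alternative (a) is impossible, because $F_t$ meets at most $m+1$ levels. Using Lemma 2(1) for the last, possibly incomplete, application, we obtain a $k$-open band at time $n$ with
$$k\le\frac{3jn}{q}+q^{2j}\le\frac{(3m+7)n}{q}\le(6m+14)\,n^{1-1/(2m+5)}.$$

Suppose $b\ge k$. For $v\in\mathbb R^n$, let $\beta(v)$ be the supremum of $|\log T_n|$ over the logarithmic samples that differ from $v$ in at most $b$ entries. This function is definable, and it is finite by Definition 1. By (A2), any logarithmic sample that differs from $v+(c,\dots,c)$ in at most $b$ entries satisfies $|\log T_n-c|\le\beta(v)$. This statement transfers to $\mathfrak C$.

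For a $k$-scenario $(c,R)$ at time $n$, let $v$ consist of the retained differences, with zeros in the deleted positions. Then $\beta(v)\in\langle v\rangle<R$, so $|g(S_n)-c|<R$.

Take $R\ll D$ in the open band. Both $(z_n+\sigma D,R)$ and $(z_n+2\sigma D,R)$ are $k$-scenarios. Hence $D<2R$, a contradiction. Thus $b<k$, which proves (3). ∎

### 5.2 Proof of Theorem 2

All operations are piecewise linear and commute with translations of the $z_t$. Hence (A1) and (A2) hold.

We may take $B$ closed. Call an observation an *inlier* if it lies in $B$, and put $e(c)=\max_{z\in B}|z-c|$. This function is convex and $1$-Lipschitz. A point $c$ is *sound* if $e(c)\le100\rho$. A stretch of $N\ge1$ observations is *good* if it contains at least $(1/2+1/L)N$ inliers.

Until the last paragraph, we study Steps 1–6, assuming that $n\in[n_0,4n_0]$ and that there are at least $(1/2+7/L)n$ inliers. The case $J<1$ is immediate.

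**Lemma 4.** *Run a probe with anchor $c$ on a good stretch.*

1. *If $v$ is endorsed, then some inlier lies within $0.03|v-c|$ of $v$. In particular, $|v-c|\le e(c)/0.97$.*
2. *If $v$ is not endorsed, then $|v-c|\le100\,e(v)$.*

*Consequently, on a good stretch, a point report is sound and an interval report meets $B$. An interval report has radius at most $4\rho$ if the tested set contains a sound point.*

*Proof.* Put $\ell=|v-c|$.

1. An observation counted in the score of $v$ is within $\ell/50+1.02\,\ell/200\le0.03\,\ell$ of $v$. More than half of the observations are so counted, so one of them is an inlier.

2. Suppose $\ell>100\,e(v)$. If an inlier increases the counter of $y$, then
$$|y-v|\le\ell/100+(|y-v|+\ell)/200,$$
so $|y-v|\le\ell/50$. The same holds if the inlier is stored as $y$. Thus each inlier either raises the score of $v$ or triggers a decrease of all counters.

Values stored simultaneously within $\ell/50$ of $v$ are more than $0.98\,\ell/200$ apart, so there are at most nine of them. There are at most $N/(10L+1)$ decreases in total. The score is therefore at least
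$$(1/2+1/L)N-\frac{10N}{10L+1}>N/2,$$
and $v$ is endorsed.

If nothing is endorsed, apply Part 2 to the endpoint of $B$ farthest from $c$. This gives $e(c)\le100\rho$. The claims about intervals follow from Part 1 and $3/0.97<4$. ∎

**Lemma 5.** *Consider a period of positive height that is not idle.*

1. *If it receives the report of a period with a sound candidate and a good test stretch, then it has a sound candidate.*
2. *If all reports received up to and including its alarm have good test stretches, then its witness is sound.*

*Proof.* 1. By Lemma 4, the report is either a sound point, or an interval with radius $s'\le4\rho$ and centre $v'$ satisfying $e(v')\le5\rho$. If it arrives at or after the alarm, its centre becomes a candidate.

Otherwise it is an interval. Consider the quantity $e(v)+6s$ for the held interval. If the report becomes the held interval, this quantity is at most $29\rho$. If it is ignored, then $s\le8\rho$ and $e(v)\le5\rho+2(s+s')\le29\rho$, so the quantity is at most $77\rho$.

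A later replacement by $(v'',s'')$ does not increase it, since $s''<s/2$ gives
$$e(v'')+6s''\le e(v)+2s+8s''\le e(v)+6s.$$
The last held centre is therefore sound, and it is a candidate.

2. A point report is sound by Lemma 4. In the other case, two intervals meet $B$ and satisfy $|v-v'|>2(s+s')$. Hence $\rho>s+s'$ and $e(v)\le s+\rho\le2\rho$. ∎

Let $G$ be the set of times $t\le n-M$ such that every stretch starting at $t$, of length at most $M$, has a proportion of inliers at least $1/2+3/L$. We first observe:

$$\text{if a period of height }j<J\text{ ends at }u\text{ and }G\text{ meets }[u-3Q^j,u],\text{ its test stretch is good.}\tag{6}$$

Indeed, let $t$ be in this intersection, and put $y=u-t+1\le4Q^j$. The test stretch lies in $[1,n]$, and its number of inliers is at least
$$(1/2+3/L)(LQ^j+y)-y\ge(L/2+1)Q^j.$$

A *hole* is a maximal interval of $\{1,\dots,n\}\setminus G$. Say that $t\in G$ is *exposed at height $i\ge1$* if a hole of length at least $Q^{i-1}$ comes within distance $(L+4)Q^i$ of $t$. Summing over holes $H$, the number of exposed pairs $(t,i)$ is at most
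$$\sum_H\ \sum_{i:\,Q^{i-1}\le|H|}2(L+4)Q^i\le4(L+4)Qn.$$
Call $t\in G$ *safe* if it is exposed at fewer than $P/2$ heights. By the choice of $P$, at most $n/L$ points of $G$ are unsafe.

**Lemma 6.** *If $t$ is safe, a sound point enters the final list by time $t+3Q^J$.*

*Proof.* Let $I_0=\{t\}$, and let $I_{j+1}$ be the period receiving the report of $I_j$. The last time $u_j$ of $I_j$ satisfies $t\le u_j\le t+3Q^j$, by induction and $Q\ge L+1$. By (6), all the test stretches along this path are good.

We prove by induction that each $I_j$ has a sound candidate. Since $t\in G$, the observation $z_t$ is an inlier, which settles $j=0$. If $I_j$ is not idle, apply Lemma 5(1).

Suppose $I_j$ is idle. The decision was made at time $t_0=u_j-Q^j\in[t-Q^j,t+2Q^j]$. Consider one of its $P$ witnesses, from a height $i>j$. Its alarm occurred at a time $\tau\in(t_0-(L+1)Q^i,t_0]$.

The reports received up to that alarm came from periods of height $i-1$ contained in $(\tau-2Q^i,\tau]$. These periods lie within distance $(L+4)Q^i$ of $t$. If $t$ is not exposed at height $i$, each of them meets $G$. By (6) and Lemma 5(2), the witness is then sound.

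Thus more than half of the $P$ witnesses are sound. Sound points form an interval, so the median is sound. ∎

*Accuracy.* Suppose that $[1,u]$ contains no safe time, where $u\le n$. Partition it from the left, as long as the current time $t$ is at most $u-M$. If $t\in G$, take the singleton $\{t\}$; this happens at most $n/L$ times. Otherwise, take a stretch starting at $t$, of length at most $M$, whose proportion of inliers is below $1/2+3/L$. At most $M\le n/L$ times remain. The number of inliers in $[1,u]$ is therefore at most
$$u/2+5n/L.\tag{7}$$
Taking $u=n$ shows that a safe time exists. Let $t^*$ be the first one. By Lemma 6, a sound point $c^*$ enters the list at a time $u^*\le t^*-1+M$.

By (7), for every $u\le u^*$, there are at most $u/2+6n/L$ inliers in $[1,u]$. Hence $(u,n]$ contains at least $(n-u)/2+n/L$ inliers and is good. Every comparison involving $c^*$ in Step 6 therefore uses a good stretch.

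If an earlier point $c'$ beats $c^*$, Lemma 4(2) gives $|c'-c^*|\le100\,e(c^*)\le10^4\rho$. If a later point $c$ beats $c^*$, Lemma 4(1) gives $|c-c^*|\le e(c^*)/0.97\le10^4\rho$.

Let $\hat c\neq c^*$ be the selected point. Either it beats $c^*$, or $c^*$ beats it and the minimizing property applies. In both cases $|\hat c-c^*|\le10^4\rho$. Thus $e(\hat c)\le10100\rho$, which also holds if $\hat c=c^*$.

*Number of registers.* Fix a time $t$. A period $(a,a+Q^j]$ is *live* if $a<t\le a+(L+1)Q^j$. Each height has at most $L+1$ live periods. Apart from the final list and the latest witness and alarm time of each height, only live periods use memory. Each stored point requires $O(L)$ registers, including its probe.

Call a live period *large* if it holds more than two points. Let $j$ be the lowest height with a large period. That period was declared not idle at a time $t_0\ge t-(L+1)Q^j$.

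A large period of height $i\ge j+2$ has received a report strictly after its alarm. Its alarm time $\tau$ therefore satisfies
$$t_0-(L+1)Q^i<\tau\le t-Q^{i-1}\le t_0.$$
So height $i$ was on alert at time $t_0$, and there are fewer than $P$ such heights. Hence at most $P+1$ heights have large periods.

Each period holds at most $Q$ points. The final list has at most $Qn/Q^J=O(L^2Q^2)$ points. The total number of registers is
$$O(L^2J+PL^2Q)=O(L^2J+L^4Q^2)=O_\delta\Big(\frac{\log n_0}{\log\log n_0}\Big).$$

*Unknown sample size.* In Step 7, the copy used at time $n$ has read between $n_0$ and $4n_0$ observations, and has skipped at most $\delta n/2$. Its proportion of inliers is at least $1/2+\delta/2\ge1/2+7/L$, so (4) holds. Copies running at time $n$ satisfy $n/4<n_0\le n/\delta$, so there are $O(\log(2/\delta))$ of them. Finally, taking for $B$ the range of the uncontaminated logarithmic sample gives the resistance claim. ∎

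### 5.3 Proof of Proposition 1

Use the notation $B,\rho,e$ of Section 5.2. We define a *duel* between two points $c\le c'$ on a stretch of observations with lower median $\mu$. Put $\ell=c'-c$. The winner $w$ is $c$ if $\mu<c+\ell/3$, is $c'$ if $\mu>c'-\ell/3$, and is $(c+c')/2$ otherwise. Two counters determine the winner.

For each $y\in\{c,c'\}$, either $w$ lies between $\mu$ and $y$, or $|w-\mu|\le|y-\mu|/2$. Hence, if $\mu\in B$,
$$e(y)\le2\rho\quad\Longrightarrow\quad e(w)\le2\rho.\tag{8}$$

A block of height zero is one observation, which it outputs. A block of height $j\ge1$ consists of $Q$ consecutive blocks of height $j-1$, its children. The output of the first child is the initial champion. For $2\le i\le Q-1$, the output of child $i$ duels with the champion on the data of child $i+1$, and the winner becomes the champion. The block outputs its last champion.

We take for $\log T_n$ the output of the first block of height $J$. This needs four registers per height and one for the result. Assumptions (A1) and (A2) hold.

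We claim that a block of height $j$ with fewer than $(Q-1)^{j-1}/2$ observations outside $B$ outputs a point with $e\le2\rho$. This is clear for $j=0$. For $j\ge1$, one of the first $Q-1$ children satisfies the induction hypothesis. Moreover, every child has a strict majority of inliers, so every median used in a duel lies in $B$. The claim follows from (8), and the case $j=J$ proves the proposition. ∎

### 5.4 Proof of Corollaries 1 and 2

Put $\nu=n/b\ge2$ and $V=\log n/\log(\nu\log n)$.

*Lower bound.* If $m>\log n$, then $m\ge V\log2$. Otherwise $(6m+14)\nu\le20\,\nu\log n\le(\nu\log n)^6$. Inequality (3) then gives $7m\ge2m+5\ge V/6$.

*Upper bound.* For bounded $n$, store all the data. If $\nu<(\log n)^5$, then $V\ge\log n/(6\log\log n)$, and Theorem 2 applies.

Suppose that $\nu\ge(\log n)^5$ and that $n$ is large. Put
$$J=\lceil4\log n/\log\nu\rceil,\qquad y=n^{1/J},\qquad Q=\lfloor y\rfloor.$$
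Then $J\le5\log n/\log\nu\le6V$ and $\nu^{1/5}\le y\le\nu^{1/4}$. In particular, $y\ge\log n\ge4J$. Therefore
$$(Q-1)^{J-1}\ge\frac ny\Big(1-\frac{2J}{y}\Big)\ge\frac{n}{2\nu^{1/4}}>2b.$$
Proposition 1 completes the proof of Corollary 1.

For Corollary 2, the projection is within a factor $e^{\lambda_n}$ of $T_n$, so it resists the same outliers. Assumptions (A1) and (A2) are preserved. By (1), $r_n(x)$ is a weighted mean of the responses, with weights $w_iY_i^{-2}$. Thus $\log r_n(x)$ belongs to the range $B$ of $z_1,\dots,z_n$, and (4) gives
$$|\log T_n-\log r_n(x)|\le10100\,\log\big(\max_tY_t/\min_tY_t\big).$$
The last assertion follows. ∎
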